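\documentclass[conference,10pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fb}{\bar F}
\newcommand{\Jb}{\bar J}
\newcommand{\DR}{\Delta_{\mathrm{Rx}}}
\newcommand{\DT}{\Delta_{\mathrm{Tx}}}

\begin{document}
\pagestyle{plain}

\title{Relative Age of Information: The Price of Blind Scheduling in Non-Preemptive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much relative Age of Information (rAoI) a transmitter loses by not knowing when future updates will arrive. We consider a single non-preemptive server with i.i.d.\ service times $S$, and compare causal policies with the best policy that knows all arrival times, but no service times, in advance. For the $k$th moment of rAoI, $k\ge1$, the best competitive ratio is of order $\chi^{1/(k^2+2k+2)}$ in the worst case over service distributions with $\|S\|_{k+1}/\E[S]\le\chi$. The constants depend only on $k$. For the mean, this is a fifth root law. An age threshold policy attains the ratio on every arrival sequence, and no causal policy improves the order even for a known renewal source. Under the classical age metric, the corresponding ratio is bounded. For renewal sources, we also obtain the tight joint dependence on the variability of the source and of the server. Finally, for the mean rAoI and each individual service distribution of finite variance, we characterize the best ratio within a factor $O(\sqrt{\log 2\chi})$, and show that a threshold policy is optimal within this factor.
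\end{abstract}

\section{Introduction}

Many status update systems have no control over their sources. A sensor reports when an event occurs, and the transmitter learns of the report only on its arrival. The Age of Information (AoI) \cite{kaul} of such a system has two parts. One is the age of the newest packet at the transmitter, which no schedule can change. The other is the lag of the receiver behind the transmitter. Zou, Ozel and Subramaniam \cite{zou} called the second part {\em relative Age of Information (rAoI)} and proposed it for schedules that are blind to update generation. They studied its moments for three queuing disciplines with Poisson arrivals. The same quantity is analyzed for bufferless systems in \cite{kesidis} and serves as a scheduling index in \cite{chen}.

We consider a question raised by this motivation: {\em how much does blindness cost?} A non-preemptive transmitter takes a risk each time it starts a packet, because the service may be long and newer packets would then be held up. Under rAoI, the size of this risk depends on the future of the source. If the source is about to fall silent, a long service holds up nothing. We measure the loss by comparing a blind policy with the best policy that knows the whole arrival sequence. The smallest ratio that a blind policy can guarantee is the {\em price of blindness}.

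In the literature, the closest results concern the classical AoI. References \cite{yates,sun} show that waiting helps when updates can be generated at will, and that an age threshold is optimal. Waiting under Poisson arrivals is studied in \cite{waiting}. For arbitrary arrivals, \cite{bedewy} shows that serving the newest packet is optimal among work-conserving non-preemptive policies. It also shows that on one hop this policy is within one mean service time of optimal if service is New-Better-than-Used, a condition that excludes highly variable service. Competitive ratios against offline policies are obtained in \cite{saurav1} for stochastic sources, with a bound that does not depend on the service distribution, and in \cite{saurav2} for arbitrary arrivals and packet sizes. Multiplicative guarantees for AoI do not carry over to rAoI, since the part of the age that no schedule can change may dominate both sides of the ratio. We are not aware of earlier bounds on the price of blindness for rAoI with general service times.

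In this paper, we determine the worst case order of this price for every moment of rAoI, for one non-preemptive server with i.i.d.\ service times. Let $c_S$ be the coefficient of variation of the service time. For the mean rAoI, the worst case price is of order $(1+c_S^2)^{1/10}$. For renewal sources whose inter-arrival times have coefficient of variation at most $c_X$, it is of order
\begin{align*}
\min\left\{(1+c_S^2)^{1/10},\ (1+c_X^2)^{1/3}\right\}.
\end{align*}
Hence, blindness costs only a constant factor for Poisson sources, and it can be expensive only if the source and the server are both highly variable. We then characterize the price for the mean rAoI under each individual service distribution of finite variance, up to the square root of a logarithm.

The policy we analyze is the age threshold rule of \cite{yates,sun}, with a threshold of smaller order than theirs. Our accounting resembles that of the TCP acknowledgment problem \cite{dooly}, except that the cost of a transmission depends on arrivals that have not yet occurred. Our lower bounds use random inputs in the manner of \cite{yao}.

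\section{The Model and the Price of Blindness}
\label{sec:model}

Packets arrive at the transmitter at times $0=t_0<t_1<\cdots$ with $t_i\to\infty$. We call $X_i=t_i-t_{i-1}$ the $i$th gap. The arrival sequence is arbitrary, but it does not react to the transmitter. The receiver holds packet $0$ at time $0$. Let $u(t)$ and $v(t)$ be the time stamps of the newest packets at the transmitter and at the receiver. The two ages are $\DT(t)=t-u(t)$ and $\DR(t)=t-v(t)$, and the rAoI is
\begin{align}
\Gamma(t)=\DR(t)-\DT(t)=u(t)-v(t).
\end{align}

The server carries one packet at a time and cannot be preempted. Service times are positive, i.i.d.\ and independent of the arrivals, with $\Fb(x)=\Prob[S>x]$. A service time becomes known only when the service ends. We fix a real $k\ge1$, assume $\E[S^{k+1}]<\infty$, and {\em choose the unit of time so that $\E[S]=1$}. We define
\begin{align}
\chi\triangleq\E[S^{k+1}]^{\frac1{k+1}}\ge1,\quad
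D\triangleq\int_0^\infty\! x^k\Fb(x)dx=\frac{\chi^{k+1}}{k+1}.
\end{align}
We also fix a number $H$, which only enters boundary terms, so large that
\begin{align}\label{eq:H}
\int_0^H\Fb(x)dx\ge\frac12,\qquad \int_H^\infty x^k\Fb(x)dx\le\frac D4.
\end{align}
We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $k$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

A policy decides when to transmit. It may idle, randomize and use the service distribution. An {\em informed} policy also knows the whole arrival sequence. A {\em blind} policy knows at time $t$ only the arrivals up to $t$ and, if the source is random, its law. For a given arrival sequence, the cost of a policy $\pi$ is
\begin{align}
J_\pi(T)=\E\int_0^T\Gamma^k(t)dt,\quad \Jb_\pi=\limsup_{T\to\infty}\frac{J_\pi(T)}T,
\end{align}
where the expectation is over service times and the randomness of $\pi$. Let $\Jb^*$ be the infimum of $\Jb_\pi$ over informed policies. A blind policy is {\em $r$-competitive} if $\Jb_\pi\le r\Jb^*$ for every arrival sequence. The price of blindness $\mathcal P_k$ of the service distribution is the infimum of the values $r$ for which such a policy exists.

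We may assume that every transmission carries the newest packet, and that this packet is newer than the receiver's. Indeed, sending the newest packet instead of an older one never increases $\Gamma$, and a useless transmission can be replaced by idling for a simulated service time. In particular, each interval $[t_{i-1},t_i)$ contains at most one transmission start.

Fix a horizon $T$. We define the {\em exposure} of a time $s\le T$ as
\begin{align}\label{eq:d}
d(s)\triangleq\int_s^T\Fb(t-s)\,(u(t)-u(s))^k\,dt .
\end{align}
This is the expected cost that later arrivals accumulate during a service started at $s$. Since $\Fb$ is non-increasing and has integral $1$, we have
\begin{align}
d(u(s))&\le d(s), \label{eq:d1}\\
d(s)&\lesssim (u(s')-u(s))^k+d(s'),\quad s\le s'\le T, \label{eq:d2}\\
d(s)&\lesssim D+X_i^k,\quad t_{i-1}\le s<t_i. \label{eq:d3}
\end{align}
For (\ref{eq:d2}), bound $u(t)-u(s)$ by $u(s')-u(s)+(u(t)-u(s'))^+$. For (\ref{eq:d3}), bound it by $t-s+X_i$. In (\ref{eq:d3}), we have $d(s)=0$ if $t_i>T$.

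Let $s_1<\dots<s_N$ be the transmission starts of a policy up to time $T$, and set $s_0=0$, $s_{N+1}=T$. For $0\le j\le N$, let
\begin{align*}
w_j&=u(s_{j+1})-u(s_j),\qquad b_j=w_j^k+d(s_{j+1}),\\
a_j&=\int_{s_j}^{s_{j+1}}(u(t)-u(s_j))^kdt .
\end{align*}
Let $V=\sum_{j=0}^N(a_j+b_j)$ and $U=\sum_{t_i\le T}X_i^k$. Let $I$ be the integral of $\Gamma^k$ over the times in $[0,T]$ when the server is idle.

\begin{lemma}\label{le:cost}
Every policy satisfies $U\le V$ and
\begin{align}
\E[V]&\le 6J_\pi(T+H), \label{eq:low}\\
J_\pi(T)&\lesssim U+\E\Big[I+N+\sum_{j=1}^Nd(s_j)\Big]. \label{eq:up}
\end{align}
\end{lemma}

\begin{IEEEproof}
The $w_j$ are sums of disjoint groups of gaps that together make up $u(T)$. As $k\ge1$, we get $U\le\sum_j w_j^k\le V$.

On $[s_j,s_{j+1})$ we have $\Gamma(t)\ge u(t)-u(s_j)$, with equality while the server is idle. Hence $\E\sum_ja_j\le J_\pi(T)$. During the $j$th service,
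\begin{align}\label{eq:busy}
\Gamma(t)=w_{j-1}+(u(t)-u(s_j)),
\end{align}
and the length of this service is independent of the history up to $s_j$. The two terms of (\ref{eq:busy}) give, with (\ref{eq:H}),
\begin{align}\label{eq:two}
\E\sum_{j=1}^Nw_{j-1}^k\le2J_\pi(T+H),\quad \E\sum_{j=1}^Nd(s_j)\le J_\pi(T).
\end{align}
After time $T$, the bound $\Gamma\ge w_N$ persists until the end of a service that has not begun by $T$. Thus $\E[w_N^k]\le2J_\pi(T+H)$. Adding these bounds and using $d(T)=0$ proves (\ref{eq:low}).

In the other direction, (\ref{eq:busy}) gives
\begin{align*}
J_\pi(T)\lesssim\E\Big[I+\sum_{j=1}^N\big(w_{j-1}^k+d(s_j)\big)\Big].
\end{align*}
Let $X$ be the largest gap in $w_{j-1}$. If $w_{j-1}\ge2(1+X)$, then $u(t)-u(s_{j-1})\ge w_{j-1}/2$ on $[u(s_j)-1,u(s_j)]$, and this interval lies in $[s_{j-1},s_j]$. So in all cases $w_{j-1}^k\lesssim1+X^k+a_{j-1}$. Finally, $\E\sum_ja_j=\E[I+\sum_{j=1}^Nd(s_j)]$, which proves (\ref{eq:up}).
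\end{IEEEproof}

\section{Evaluating the Price of Blindness}
\label{sec:eval}

The {\em threshold policy} with threshold $\tau$ sends the newest packet as soon as the server is idle, $\Gamma>0$ and $\DR\ge\tau$. It is blind and needs one buffer space. Threshold $0$ is the $\cdot$/GI/1/$2^*$ discipline considered in \cite{zou}. For a renewal source with gaps distributed as $X$ and $\E[X^{k+1}]<\infty$, we define
\begin{align}
\beta\triangleq\frac{\E[X^{k+1}]}{\E[X]\,\E[X^k]}\ge1 .
\end{align}

\begin{theorem}\label{th:main}
Let $\Phi(\chi,\beta)=\min\{\chi^{1/(k^2+2k+2)},\beta^{1/(k+2)}\}$.

(a) Let $R=\chi^{1/(k^2+2k+2)}$. The threshold policy with $\tau=\chi/R$ satisfies $\Jb_\tau\lesssim R\Jb^*$ for every arrival sequence.

(b) For a renewal source, the same holds with $R=\Phi(\chi,\beta)$ for almost every arrival sequence.

(c) For all $\chi_0,\beta_0\ge1$, there are a service distribution with $\chi\le\chi_0$ and a renewal source with $\beta\le\beta_0$ such that $0<\Jb^*<\infty$ and every blind policy has $\Jb_\pi\gtrsim\Phi(\chi_0,\beta_0)\Jb^*$, almost surely.

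In particular, the supremum of $\mathcal P_k$ over service distributions with $\chi\le\chi_0$ is of order $\chi_0^{1/(k^2+2k+2)}$.
\end{theorem}

A Poisson source has $\beta=k+1$. By (b), one threshold is then within a constant factor of the informed optimum at every arrival rate, however variable the service is.

We prove (a) and (b) in Section \ref{sec:thr} and (c) in Section \ref{sec:lb}. In Section \ref{sec:fixed}, we turn to individual service distributions.

\subsection{Threshold Policies}
\label{sec:thr}

Under threshold $\tau$, consecutive starts satisfy $u(s_{j+1})>s_j$ and $s_{j+1}\ge u(s_j)+\tau$. Therefore
\begin{align}\label{eq:space}
s_{j+2}>s_j+\tau,\qquad u(s_{j+2})>u(s_j)+\tau .
\end{align}
An interval of length $z$ thus contains at most $2(1+z/\tau)$ starts, and at most that many arrival times of transmitted packets. We put $\theta=\tau^{k+1}$. Each idle period costs at most $\theta$, so $I\le(N+1)\theta$.

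We call packet $i$ {\em $\delta$-cheap} if $t_i\le T$ and $d(t_i)\le\delta$. The next lemma charges all the cost of the threshold policy to a competitor, except for the wait before cheap packets.

\begin{lemma}\label{le:compare}
Let $1\le\tau\le\chi$ and $\delta>0$. Let $N_\delta$ be the number of $\delta$-cheap packets that the threshold policy starts by time $T$. For every informed policy $\pi$,
\begin{align}\label{eq:compare}
J_\tau(T)\lesssim\Big(\frac\chi\tau+\frac\theta\delta\Big)J_\pi(T+H)+\theta\,(1+\E[N_\delta]).
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix a sample path of each policy, and mark the quantities of $\pi$ with a star. Let $r_1<\dots<r_{K_l}$ be the starts of the threshold policy in $(s_l^*,s_{l+1}^*]$. We claim that
\begin{align}\label{eq:K}
K_l\le5+4(a_l^*/\theta)^{1/(k+1)}.
\end{align}
Suppose $K_l\ge6$ and put $q=\lfloor(K_l-2)/4\rfloor$. By (\ref{eq:space}),
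\begin{align*}
u(r_{2q+2})-u(s_l^*)\ge r_{2q+1}-r_1\ge q\tau
\end{align*}
and $r_{K_l}-r_{2q+2}\ge q\tau$. Hence $a_l^*\ge(q\tau)^{k+1}$. Since $K_l\le4q+5$, the claim follows.

We first bound the exposures. Each start in $(s_l^*,s_{l+1}^*]$ has exposure $\lesssim b_l^*$ by (\ref{eq:d2}). We combine this with (\ref{eq:d3}), where each gap is used at most once, to get
\begin{align*}
\sum_{j=1}^Nd(s_j)\lesssim U+\sum_lK_l\min\{D,b_l^*\}.
\end{align*}
By (\ref{eq:K}), the $l$th term is at most
\begin{align*}
5b_l^*+4\Big(\frac D\theta\Big)^{\frac1{k+1}}(a_l^*)^{\frac1{k+1}}(b_l^*)^{\frac k{k+1}}
\lesssim\frac\chi\tau\,(a_l^*+b_l^*).
\end{align*}
As $U\le V^*$, we obtain $\sum_jd(s_j)\lesssim(\chi/\tau)V^*$.

We next bound $N=\sum_lK_l$. If $a_l^*\ge\theta$, then $K_l\le9a_l^*/\theta$. Otherwise $K_l\le9$. In the latter case, either all $K_l$ starts carry $\delta$-cheap packets, or $b_l^*\gtrsim\delta$ by (\ref{eq:d1}) and (\ref{eq:d2}). Hence
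\begin{align*}
N\theta\lesssim(1+\theta/\delta)V^*+\theta N_\delta .
\end{align*}
We substitute both bounds in (\ref{eq:up}), use $\theta\ge1$, and apply (\ref{eq:low}) to $\pi$.
\end{IEEEproof}

It remains to show that cheap packets are rare. A cheap packet must be followed closely by a long gap, and every policy pays for long gaps through $U$. Let $n_m$ be the number of arrivals in $[t_{m-1}-X_m,t_{m-1}]$.

\begin{lemma}\label{le:cheap}
Let $0<\delta\le2^{-k-1}D$ and $\sigma>0$. Let $\mathcal C$ be a set of $\delta$-cheap packets with at most $2(1+z/\sigma)$ arrivals in any interval of any length $z$. Then
\begin{align*}
|\mathcal C|\lesssim1+\frac H\sigma+\frac1D\min\Big\{\Big(1+\frac{\delta^{1/k}}\sigma\Big)U,\sum_{t_m\le T}n_mX_m^k\Big\}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Put $x_0=(D/4)^{1/k}$ and $\epsilon=(2\delta/D)^{1/k}\le1/2$. We have $\int_0^{x_0}x^k\Fb(x)dx\le D/4$, so $\int_{x_0}^Hx^k\Fb(x)dx\ge D/2$ by (\ref{eq:H}). Let $i\in\mathcal C$ and $t_i\le T-H$. There is an $x\in[x_0,H]$ with $u(t_i+x)-t_i\le\epsilon x$, since otherwise $d(t_i)>\epsilon^kD/2=\delta$. Define $m$ by $t_{m-1}=u(t_i+x)$. Then
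\begin{align*}
X_m\ge\frac x2\ge\frac{x_0}2,\qquad 0\le t_{m-1}-t_i\le\min\{2\epsilon X_m,H\}.
\end{align*}
We assign packet $i$ to gap $m$.

The packets with $t_i>T-H$ or $t_m>T$ lie in two intervals of length $H$, so there are at most $4(1+H/\sigma)$ of them. Any other gap $m$ that is used receives at most $\min\{2+4\epsilon X_m/\sigma,\,n_m\}$ packets. For such a gap,
\begin{align*}
1\le 2X_m/x_0\le(2X_m/x_0)^k\asymp X_m^k/D .
\end{align*}
Since $\epsilon x_0\le\delta^{1/k}$, summing over $m$ proves the lemma.
\end{IEEEproof}

\subsubsection{Arbitrary Arrivals}

For $1\le R\le\chi$, we set $\tau=\chi/R$ and $\delta=2^{-k-1}D/R^{k+2}$. Then
\begin{align*}
\frac\theta\delta\asymp R,\qquad\frac\theta D\asymp R^{-k-1},\qquad\frac{\delta^{1/k}}\tau\le\Big(\frac\chi{R^2}\Big)^{1/k}.
\end{align*}
We bound $N_\delta$ in (\ref{eq:compare}) by Lemma \ref{le:cheap} with $\sigma=\tau$, and use $U\le6J_\pi(T+H)$. Dividing by $T$ and letting $T\to\infty$ removes the boundary terms. We obtain
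\begin{align}\label{eq:arb}
\Jb_\tau\lesssim\Big(R+R^{-k-1}\big(\chi/R^2\big)^{1/k}\Big)\Jb^* .
\end{align}
The two terms are equal when $\chi=R^{k^2+2k+2}$. This proves Theorem \ref{th:main}(a).

\subsubsection{Renewal Arrivals}

We extend the gaps to a two-sided i.i.d.\ sequence, which can only increase $n_m$. Lorden's inequality \cite{lorden} bounds the mean number of renewals in $[0,x]$, counting the one at $0$, by $x/\E[X]+\E[X^2]/\E[X]^2$. By log-convexity of moments, $\E[X^2]/\E[X]^2\le\beta$. Since $X_m$ is independent of earlier gaps,
\begin{align*}
\E[n_mX_m^k]\le2\beta\,\E[X^k].
\end{align*}
By the ergodic theorem, almost surely $\sum_{t_m\le T}n_mX_m^k\le3\beta U$ for all large $T$. The second bound in Lemma \ref{le:cheap} now gives
\begin{align}\label{eq:ren}
\Jb_\tau\lesssim\big(R+\beta R^{-k-1}\big)\Jb^* .
\end{align}
For $R=\Phi(\chi,\beta)$, one of (\ref{eq:arb}) and (\ref{eq:ren}) reads $\Jb_\tau\lesssim R\Jb^*$. This proves Theorem \ref{th:main}(b).

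\begin{remark}\label{re:aoi}
For the $k$th moment of the classical AoI, the price of blindness is $\lesssim1$. With $\tau=\chi$, (\ref{eq:d3}), (\ref{eq:up}) and (\ref{eq:space}) give $J_\tau(T)\lesssim\chi^kT+U+D$. Moreover, $U\lesssim T+\int_0^T\DT^k dt$. The AoI cost of this policy is therefore $\lesssim\chi^kT+\int_0^T\DT^kdt+D$. Every policy has $\DR\ge\DT$. Since $\DR(t)\ge t-s_j$ until the next start, its AoI cost up to $T+H$ is also $\gtrsim\E[T^{k+1}/(N+1)^k+DN]$, which is $\gtrsim\chi^kT$ for large $T$.
\end{remark}

\subsection{A Lower Bound for All Blind Policies}
\label{sec:lb}

We use the following observation here and in Section \ref{sec:fixed}. Let $g>0$, and consider any set of packets with $X_i\ge g$, $X_{i+1}\ge g$ and $t_i+g\le T$. Let $q_i$ be the probability, given the arrival sequence, that $\pi$ starts a transmission in $[t_i,t_i+g)$. If it does not, then $\Gamma\ge g$ on this interval. Together with (\ref{eq:d1}) and (\ref{eq:two}), this gives
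\begin{align}\label{eq:dilemma}
2J_\pi(T)\ge\sum_i\big[(1-q_i)g^{k+1}+q_i\,d(t_i)\big].
\end{align}
For a blind policy, $q_i$ depends only on $t_1,\dots,t_i$.

Let $R\ge4$ and define
\begin{align*}
g&=R^{(k+1)^2},& p&=R^{-k-2},& \eta&=R^{-k-1},\\
y&=g/p,& M&=(gR)^{(k+1)/k}.
\end{align*}
These values satisfy $M\ge Ry\ge4y$ and
\begin{align}\label{eq:param}
\eta M^k=g^{k+1},\qquad \frac{y^{k+1}}g=M^k,\qquad \frac{g^{k+1}}p=RM^k .
\end{align}
We let $S=M+1/2$ with probability $1/(2M)$, and $S=1/2$ otherwise. The gaps are i.i.d.\ with
\begin{align*}
X=\begin{cases} g & \text{with probability } 1-p,\\ 2M & \text{with probability } p(1-\eta),\\ M/4 & \text{with probability } p\eta.\end{cases}
\end{align*}
Then $\E[S]=1$, $D\asymp M^k$, and
\begin{align}\label{eq:chibeta}
\chi\asymp gR=R^{k^2+2k+2},\qquad\beta\le\frac{2M}{\E[X]}\lesssim R^{k+2}.
\end{align}
A {\em burst} is a maximal run of packets separated by gaps $g$. Its size is geometric with mean $1/p$. It is {\em risky} if the next gap is $M/4$, and {\em safe} otherwise. The types of the bursts are i.i.d.\ and independent of their sizes. A service started in a safe burst always ends before the next burst begins.

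\subsubsection{Blind Policies}

We apply (\ref{eq:dilemma}) to the packets that arrive within $y$ of the end of their burst. A burst has at most $1+1/p$ of them, and at least $1/(2p)$ on average. If the burst is risky, such a packet has $u(t_i+x)-t_i\ge M/4$ for $x\in[M/2,M]$. Hence $d(t_i)\ge4^{-k-1}M^k$ when $t_i+M\le T$.

Condition on all burst sizes and on the types of earlier bursts. This fixes the $q_i$ of the current burst, which is still risky with probability $\eta$. By (\ref{eq:param}), the quantity
\begin{align*}
(1-q_i)g^{k+1}+q_i\,4^{-k-1}M^k\,\mathbf 1\{\text{risky}\}
\end{align*}
has conditional mean $\gtrsim g^{k+1}$, whatever $q_i$ is. Its sum over a burst is bounded. By the strong law for bounded martingale differences, the long run cost per burst is almost surely $\gtrsim g^{k+1}/p=RM^k$.

\subsubsection{An Informed Policy}

The {\em span} of a burst is the half-open interval from its first to its last arrival. Its length $Y$ has $\E[Y]\le y$ and $\E[Y^{k+1}]\lesssim y^{k+1}$. The informed policy uses threshold $gR$ in the spans of risky bursts and threshold $0$ at all other times. We bound the mean contribution to (\ref{eq:up}) of one burst and the gap after it. By (\ref{eq:d3}), every exposure is $\lesssim M^k$.

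\begin{itemize}
\item The contribution to $U+N$ is $\lesssim M^k+g^k/p\lesssim M^k$. The gap after the burst contains at most one start.
\item A safe span contains at most $Y/g$ starts, each with exposure at most $Y^k$. Their mean total is $\lesssim y^{k+1}/g=M^k$.
\item A risky span contains at most $2+2Y/(gR)$ starts, and its idle cost is at most $Y(gR)^k$. There is no other idle cost. The mean total is $\lesssim\eta\,(1+y/(gR))M^k\le2M^k$.
\end{itemize}

The long run cost per burst is thus almost surely $\lesssim M^k$. So $\Jb_\pi\gtrsim R\Jb^*$ for every blind policy, and $\Jb^*>0$ by Lemma \ref{le:cost}. By (\ref{eq:chibeta}), we may take $R$ to be a small constant multiple of $\Phi(\chi_0,\beta_0)$. If that value is below $4$, the claim holds with deterministic service and periodic arrivals, because $\Jb_\pi\ge\Jb^*$. This proves Theorem \ref{th:main}(c).

\begin{remark}
The bound holds even for a policy that is told the sizes of all bursts in advance. One unknown bit per burst accounts for the full order of the price.
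\end{remark}

\subsection{A Fixed Service Distribution}
\label{sec:fixed}

We now set $k=1$, so that $\chi^2=\E[S^2]=2D$. Distributions with the same $\chi$ can have very different prices, depending on how densely cheap packets can be placed.

For a set $P$ of times, let $u_P(t)$ be its last point at or before $t$. We call a finite set $P$ {\em $\delta$-quiet} if its points are at least $\delta$ apart and
\begin{align}\label{eq:quiet}
\int_0^\infty\Fb(x)\,(u_P(t+x)-t)\,dx\le\delta\quad\text{for all }t\in P.
\end{align}
We define
\begin{align}
\nu(\delta)&\triangleq\limsup_{T\to\infty}\frac\delta T\max\{|P|:P\subset[0,T]\text{ is $\delta$-quiet}\},\\
\Psi&\triangleq\inf\{R\ge1:\ \nu(\chi^2/R^3)\le R^2/\chi\}. \label{eq:psi}
\end{align}
Both depend only on the service distribution, and $\nu\le1$.

\begin{theorem}\label{th:fixed}
For every service distribution with finite variance,
\begin{align}
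\frac{\Psi}{\sqrt{\log2\chi}}\ \lesssim\ \mathcal P_1\ \lesssim\ \Psi\ \lesssim\ \chi^{1/5},
\end{align}
with absolute constants. Some threshold policy is $O(\Psi)$-competitive, and hence within a factor $O(\sqrt{\log 2\chi})$ of the best competitive ratio of any blind policy.
\end{theorem}

\subsubsection{Upper Bound}

We apply Lemma \ref{le:cheap} with $\sigma=\delta$ to a $\delta$-quiet set, viewed as the arrivals in $[0,T]$. Since $U\le T$, we get $\nu(\delta)\lesssim\delta/\chi^2$ for $\delta\le D/4$. For larger $\delta$ this follows from $\nu\le1$. Hence $\Psi\lesssim\chi^{1/5}$.

For bounded $\chi$, Theorem \ref{th:fixed} follows from Theorem \ref{th:main}(a) and $\mathcal P_1\ge1$. We may therefore assume that $\chi$ is so large that $(2\Psi)^3\le\chi$.

Choose $R\in[\Psi,2\Psi]$ that satisfies the inequality in (\ref{eq:psi}). Put $\tau=\chi/R$ and $\delta=\chi^2/R^3$, so that $1\le\tau\le\delta$ and $\theta/\delta=R$. Enlarge $H$ so that $\int_H^\infty x\Fb(x)dx\le\delta/2$. Among the $(\delta/2)$-cheap packets in $[0,T-H]$, select greedily from the left a set $P$ of arrival times at least $\delta$ apart. Deleting arrivals only lowers the integral in (\ref{eq:quiet}), so $P$ is $\delta$-quiet. The intervals $[t,t+\delta)$, $t\in P$, cover all of these packets. By (\ref{eq:space}),
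\begin{align*}
\limsup_{T\to\infty}\frac{\theta\,\E[N_{\delta/2}]}T\le2\tau^2\Big(1+\frac\delta\tau\Big)\frac{\nu(\delta)}\delta\le4R .
\end{align*}
Lemma \ref{le:cost} with $T=t_i\to\infty$ gives $\Jb^*\ge1/6$. Lemma \ref{le:compare} with $\delta/2$ in place of $\delta$ now yields $\Jb_\tau\lesssim R\Jb^*$.

\subsubsection{Lower Bound}

Let $L=\log2\chi$ and $R=\Psi/2$. Since $\mathcal P_1\ge1$, we may assume $R\ge\max\{2,\sqrt L\}$. We now put
\begin{align*}
g=\frac\chi R,\quad\delta=\frac{\chi^2}{R^3},\quad\eta=\frac1{R^2},\quad W=\frac{\delta^2}g=\frac{\chi^3}{R^5}.
\end{align*}
Then $1\le g\le\chi\le\delta\le D/4$ and $D\lesssim W$.

As $R<\Psi$, we have $\nu(\delta)>R^2/\chi=\delta/W$. So for arbitrarily large $T_0$ there is a $\delta$-quiet subset of $[0,T_0]$ with more than $T_0/W$ points. We repeat it with period $2T_0$, translate it to contain $0$, and call the result $P$. For large $T_0$, the points of $P$ are at least $\delta$ apart and satisfy (\ref{eq:quiet}) with $2\delta$ on the right, because the repetition adds at most $\int_{T_0}^\infty x\Fb(x)dx$.

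We build a random source from $P$. Each $t\in P$, $t\ge0$, gives a burst with arrivals at $3t+jg$, $0\le j\le\lfloor\delta/g\rfloor$. The average time per burst is at most $6W$. Consecutive bursts are separated by a {\em pause} $(a,a+\ell)$ with $\ell\ge2\delta$. Each pause is {\em filled} independently with probability $\eta$. A filled pause receives extra arrivals at all times $a+2^j\delta<a+\ell$, $j\ge0$.

{\em Blind policies.} We apply (\ref{eq:dilemma}) to all packets of each burst except the first. For such a packet and any $x\ge0$, we have $u(t_i+x)-t_i\ge x/2-\delta$ unless $t_i+x$ falls in an unfilled pause. Given the arrivals up to $t_i$, this inequality holds with probability at least $\eta$. So the part of $d(t_i)$ that comes from $x\le H$ has conditional mean at least
\begin{align*}
\eta\int_0^H\Fb(x)\Big(\frac x2-\delta\Big)dx\ge\eta\Big(\frac{3D}8-\delta\Big)\ge\frac{g^2}{16}
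\end{align*}
when $t_i+H\le T$. This part is bounded and depends on a bounded number of later pauses, while $q_i$ depends only on earlier ones. We split the bursts into residue classes modulo that number and apply the martingale strong law to each class. The long run cost per burst is almost surely $\gtrsim(\delta/g)g^2=RW$.

{\em The pauses that matter.} We call a pause $(a,a+\ell)$ {\em large for burst $t$} if $0\le a-3t\le\ell$. Let $\kappa_t$ be the number of such pauses. We claim that the average of $\kappa_t$ over a period is $\lesssim L$.

Let $B=\bigcup_{t\in P}[3t,3t+\delta]$. Its density $\rho$ is at least $\delta/(6W)\ge1/(6\chi)$. Let $f(z)\le1$ be the supremum of the density of $B$ over intervals containing $z$. By the Hardy--Littlewood maximal inequality \cite{stein}, the fraction of a period on which $f>h$ is $\lesssim\rho/h$. Integrating over $h$, the mean of $f$ is $\lesssim\rho\log(e/\rho)\lesssim\rho L$. The number of bursts for which a given pause is large is at most
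\begin{align*}
\frac{|B\cap[a-\ell,a+\ell]|}\delta\le\frac2\delta\int_a^{a+\ell}f(z)dz .
\end{align*}
The pauses are disjoint, and there are $\rho/\delta$ bursts per unit time. Summing over a period proves the claim.

Next, we bound the exposure of a time $s$ in the span of burst $t$. Put $\phi(x)=\delta+3(u_P(t+x)-t)$, so that $\int_0^\infty\Fb(x)\phi(x)dx\le7\delta$. If a burst $t'>t$ has begun by time $s+x$, then $x\ge3(t'-t)-\delta\ge t'-t$. So the last burst packet up to time $s+x$ arrives no later than $3t+\phi(x)$. If $s+x$ lies in a pause that is not large for $t$, then $a+\ell-3t\le2(a-3t)\le2\phi(x)$. In all cases, $u(s+x)-u(s)\le x+\delta$. Therefore
\begin{align}\label{eq:Z}
d(s)\le14\delta+Z_t,\quad Z_t=\int_0^\infty\!\Fb(x)(x+\delta)\,\xi_t(x)\,dx,
\end{align}
where $\xi_t(x)$ indicates that $[3t+x,3t+x+\delta]$ meets a filled pause that is large for $t$. This interval meets at most two pauses, so $\E[Z_t]\le2\eta(D+\delta)\lesssim g^2$.

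{\em An informed policy.} We call burst $t$ risky if some pause that is large for it is filled. This has probability at most $\eta\kappa_t$, and $Z_t=0$ otherwise. The policy uses threshold $\tau'=\chi/\sqrt L\le\delta$ in the spans of risky bursts and threshold $0$ elsewhere. The average contributions per burst to (\ref{eq:up}) are as follows.

\begin{itemize}
\item A filled pause has at most $1+\log_2(\ell/\delta)$ extra arrivals, and the average of $\ell/\delta$ is at most $6\chi$. By concavity, the average number of extra arrivals is $\lesssim\eta L\le1$. By (\ref{eq:d3}), the exposures outside the spans total $\lesssim D+W\lesssim W$. The terms $U$ and $N$ are also $\lesssim W$.
\item A span contains at most $\delta/g$ starts. The terms $14\delta$ in (\ref{eq:Z}) total at most $14W$.
\item A risky span contains at most $4\delta/\tau'$ starts. The terms $Z_t$ total $\lesssim\delta g^2/\tau'=W\sqrt L$.
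\item The idle cost of a risky span is at most $\delta\tau'$. Its average is $\lesssim\eta L\delta\tau'=W\sqrt L$.
\end{itemize}

The underlying bounds for single bursts are bounded random variables, are periodic in law, and depend on boundedly many nearby pauses. By the strong law, the long run cost per burst is almost surely $\lesssim W\sqrt L$. Every blind policy thus has $\Jb_\pi\gtrsim(R/\sqrt L)\Jb^*$ on some arrival sequence. This proves Theorem \ref{th:fixed}.

\section{Numerical Results}
\label{sec:num}

In this section, we evaluate the exponents for specific policies and service distributions. All values are computed from the formulas above, without simulation. By Theorem \ref{th:main}, the worst case exponent of $\chi$ is $1/5$ for the first moment and $1/10$ for the second, with thresholds $\chi^{4/5}$ and $\chi^{9/10}$. For exponential and deterministic service, $\chi$ is a constant and the price is bounded. We take $k=1$ from here on.

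We first compare with two known policies, using the two-valued service distribution of Section \ref{sec:lb}, for which $M\asymp\chi^2$. Under threshold $0$ and gaps of length $1/4$, the server never idles after its first start and the mean rAoI is at least $\chi^2/2$. Since $\Jb^*\lesssim\chi$ by Remark \ref{re:aoi}, the $\cdot$/GI/1/$2^*$ discipline has competitive ratio $\gtrsim\chi$.

For this distribution, the optimal generate-at-will threshold of \cite{yates,sun} is $\tau\asymp\chi$. Consider safe bursts with spacing $g=\tau/4$ and length $y\asymp\chi^{3/2}$. By (\ref{eq:space}), this policy sends at most two of any five consecutive packets of a burst, so it pays $\gtrsim yg\asymp\chi^{5/2}$ per burst. Threshold $0$ pays $\lesssim M+y^2/g\asymp\chi^2$, as in Section \ref{sec:lb}. The ratio is therefore $\gtrsim\chi^{1/2}$. Both policies are polynomially worse than the optimal order $\chi^{1/5}$.

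We next evaluate $\Psi$ with two estimates, valid for $0<y\le M$ and $\delta\le M$.

(i) If $\E[S\min(S,y)]+\E[S^2\mathbf 1\{S>M\}]\le\delta$, then $\nu(\delta)\ge y/(2M)$. To see this, repeat the multiples of $\delta$ in $[0,y]$ with period $M+y$. Then $u_P(t+x)-t\le\min(x,y)$ for $x<M$, which gives (\ref{eq:quiet}).

(ii) If $y\ge\delta$ and $z\,\E[(S-z)^+]>\delta$ for all $z\in[y,M]$, then $\nu(\delta)\le2y/M$. Indeed, two points at such a distance $z$ would violate (\ref{eq:quiet}). So an interval of length $M$ holds at most $1+y/\delta$ points.

For gamma service with shape tending to $0$, (i) applies for $1\le\delta\le\chi^2$ with $y=\delta/2$ and $M=10\chi^2\log\chi$. This gives $\Psi\gtrsim(\chi/\log\chi)^{1/5}$.

For Pareto service of index $\alpha\in(1,2)$ capped at $M$, we have $\chi^2\asymp M^{2-\alpha}$, with constants now depending on $\alpha$. We use $y\asymp\delta^{1/(2-\alpha)}$ in (i), and in (ii) with $M/2$ in place of $M$. This gives $\nu(\delta)\asymp(\delta/\chi^2)^{1/(2-\alpha)}$ for $1\le\delta\le\chi^2$, and so $\Psi\asymp\chi^{(2-\alpha)/(7-2\alpha)}$.

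For lognormal service, take $y=\chi^{3-b}$ and $M=\chi^{3+b}$ with $0<b<1$. By Gaussian tail estimates, the sum in (i) and the minimum over $z$ in (ii) are both $\chi^{2-b^2/4+o(1)}$. Thus $R=\chi^{b^2/12}$ corresponds to $\nu=\chi^{-2b+o(1)}$. The two sides of the inequality in (\ref{eq:psi}) have equal exponents at $b=\sqrt{42}-6$.

\begin{table}[!t]
\caption{Exponent $\gamma$ in $\mathcal P_1=\chi^{\gamma+o(1)}$ as $\chi\to\infty$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
Service distribution & $\gamma$ & Value\\
\hline
Gamma & $1/5$ & $0.200$\\
Capped Pareto, $\alpha=1.2$ & $4/23$ & $0.174$\\
Capped Pareto, $\alpha=1.5$ & $1/8$ & $0.125$\\
Capped Pareto, $\alpha=1.8$ & $1/17$ & $0.059$\\
Lognormal & $13/2-\sqrt{42}$ & $0.019$\\
\hline
\end{tabular}
\end{table}

Table \ref{tab} lists the exponents that follow from Theorem \ref{th:fixed}. We observe that the gamma family already attains the worst case exponent, whereas the lognormal exponent is about ten times smaller. The second moment of a gamma distribution comes from a narrow range of service times, which one gap of comparable length can cover. For the lognormal distribution this range is wide. The source must then be silent nearly all the time for its packets to be cheap, and foresight is worth much less.

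\section{Conclusions}

In this paper, we quantify the cost of scheduling without knowledge of future updates, for one non-preemptive server with i.i.d.\ service times. Under the classical AoI, this cost is a constant factor. Under the $k$th moment of rAoI, its worst case order is $\chi^{1/(k^2+2k+2)}$, and a threshold policy with one buffer space attains it. For renewal sources, we obtain the tight joint dependence on the variability of the source and of the server. For the mean rAoI, we characterize the price of every finite variance service distribution within a factor $O(\sqrt{\log2\chi})$. We leave open whether this factor can be removed and whether the characterization extends to higher moments. Servers that allow preemption are outside the scope of our results.

\begin{thebibliography}{99}

\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in {\em Proc. IEEE INFOCOM}, 2012.

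\bibitem{zou} P. Zou, O. Ozel, and S. Subramaniam, ``Relative age of information: A new metric for status update systems,'' arXiv:1901.05428, 2019.

\bibitem{kesidis} G. Kesidis, T. Konstantopoulos, and M. A. Zazanis, ``The distribution of age-of-information performance measures for message processing systems,'' arXiv:1904.05924, 2019.

\bibitem{chen} X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, ``Age of information in random access channels,'' arXiv:1912.01473, 2019.

\bibitem{yates} R. D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in {\em Proc. IEEE ISIT}, 2015.

\bibitem{sun} Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, ``Update or wait: How to keep your data fresh,'' {\em IEEE Trans. Inf. Theory}, vol. 63, no. 11, 2017.

\bibitem{waiting} P. Zou, O. Ozel, and S. Subramaniam, ``Waiting before serving: A companion to packet management in status update systems,'' {\em IEEE Trans. Inf. Theory}, vol. 66, no. 6, 2020.

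\bibitem{bedewy} A. M. Bedewy, Y. Sun, and N. B. Shroff, ``The age of information in multihop networks,'' {\em IEEE/ACM Trans. Netw.}, vol. 27, no. 3, 2019.

\bibitem{saurav1} K. Saurav and R. Vaze, ``Scheduling to minimize age of information with multiple sources,'' arXiv:2204.02953, 2022.

\bibitem{saurav2} K. Saurav and R. Vaze, ``Minimizing age of information under arbitrary arrival model with arbitrary packet size,'' arXiv:2205.03399, 2022.

\bibitem{dooly} D. R. Dooly, S. A. Goldman, and S. D. Scott, ``On-line analysis of the TCP acknowledgment delay problem,'' {\em J. ACM}, vol. 48, no. 2, 2001.

\bibitem{yao} A. C. Yao, ``Probabilistic computations: Toward a unified measure of complexity,'' in {\em Proc. IEEE FOCS}, 1977.

\bibitem{lorden} G. Lorden, ``On excess over the boundary,'' {\em Ann. Math. Statist.}, vol. 41, no. 2, 1970.

\bibitem{stein} E. M. Stein, {\em Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970, ch. I.

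\end{thebibliography}

\end{document}
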